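# Sharp Batch Sizes for Topological Compensation via Polynomial Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batch training of graph neural networks (GNNs) must account for messages that come from outside the batch. Topological compensation (TOP) writes the missing embeddings as linear combinations of in-batch embeddings. It fits the coefficients once, on a randomly initialized GNN, and its analysis assumes that they remain valid for all weights. We determine to what accuracy this *message invariance* holds.

Consider a message passing architecture of fixed depth with bounded embeddings, and let $E_D$ be the error with which polynomials of degree $D$ approximate it uniformly. Let the features be normalized and $d$-dimensional, and fix $\eta>0$. We prove that ridge regression on one wide random ReLU network and a random batch of $O(d^D\log^2 d)$ nodes has root-mean-square error at most $2E_D+\eta$. This holds with high probability on every graph, for all weights simultaneously. The batch size is independent of the number of nodes and of the hidden widths.

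For batch size $d^\alpha$ with non-integer $\alpha$, the worst-case median error over directed graphs converges to exactly $E_{\lfloor\alpha\rfloor}$ as $d\to\infty$. Fitting on any other message passing network chosen independently of the graph does no better. For norm-bounded weights, known approximation tools then give the exponent needed for error $\varepsilon$. It is $O(\log(1/\varepsilon))$ for tanh or GELU with mean aggregation or softmax attention, and $1/\varepsilon$ up to logarithms for ReLU with mean aggregation. No exponent suffices for max aggregation on graphs of unbounded degree.

## 1 Introduction

Message passing GNNs compute the embedding of a node from the embeddings of its neighbors, layer by layer (Hamilton et al., 2017). On a large graph, the multi-hop neighborhood of even a small mini-batch can contain most nodes. Subgraph sampling avoids this *neighbor explosion* by running all layers on one batch, but it loses the messages that enter the batch from outside.

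To recover these messages, Shi et al. (2025) proposed topological compensation (TOP). It computes *basic embeddings* with a randomly initialized GNN, regresses the out-of-batch rows on the in-batch rows, and turns the coefficient matrix $R$ into extra edges. The same $R$ is used throughout training. The convergence proof assumes *message invariance*: one map sends in-batch embeddings to out-of-batch embeddings for all weights. Shi et al. justify this for linear GNNs, and for discrete features when the batch contains a copy of every distinct embedding.

However, for nonlinear GNNs with continuous features their evidence is experimental, and three questions remain. Why should coefficients fitted at random weights work at trained weights? How large must the batch be? Would better basic embeddings help?

In this paper, we show that one quantity answers all three questions in the worst case. For an architecture $\mathcal F$ of fixed depth with bounded embeddings, let $E_D(\mathcal F)$ be its uniform distance from polynomials of degree $D$. Run TOP with ridge regression, a wide random ReLU network, normalized $d$-dimensional features, and a uniformly random batch of $d^\alpha$ nodes. Then, for every non-integer $\alpha>0$,

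$$\text{worst-case median error of TOP}\ \longrightarrow\ E_{\lfloor\alpha\rfloor}(\mathcal F)\qquad(d\to\infty).$$

The error is the root-mean-square reconstruction error over all nodes, and the worst case is over weights and directed graphs (Corollary 5.4). The limit cannot be lowered by taking the basic embeddings from any other message passing network that is independent of the graph. Thus a single untrained network is an optimal choice for all architectures at once.

The upper bound is non-asymptotic and, at the cost of a factor two, holds for all weights simultaneously (Theorem 5.2). It rests on showing that a random GNN approximates every bounded graph polynomial of degree $D$ with squared coefficient norm $O(d^D)$, whatever the graph and the hidden width. For mean aggregation with stationary sampling, it extends to the output computed on the compensated subgraph (Theorem 5.5). The lower bound plants a dual polynomial in the distribution of computation trees (Theorem 5.3). A version of it applies to every linear compensation, including one tailored to the graph.

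## 2 Related Work

This section reviews the closest results and the sources of our tools.

**Subgraph sampling.** Cluster-GCN (Chiang et al., 2019) drops out-of-batch messages. GAS (Fey et al., 2021) and LMC (Shi et al., 2023) replace them by historical values. The closest result is Theorem E.4 of Shi et al. (2025). It takes features from a finite set and a batch of order $t\log t$, where $t$ bounds the number of distinct embeddings. With continuous features, $t$ is typically the number of nodes. Joly and Keriven (2024) give guarantees for coarsened GNNs when the activation preserves a prescribed subspace. Fitting at random initialization is also used in dataset condensation (Zhao and Bilen, 2023).

**Kernel methods.** Polynomial approximation has been used to place neural networks in kernel spaces (Zhang et al., 2016; Goel et al., 2017). Ghorbani et al. (2021) found a staircase law for kernel regression with uniform data on the sphere, whose steps are $L^2$ distances from polynomials. Our law is a distribution-free counterpart for graphs, and its steps are uniform distances. We use the kernel description of random networks (Cho and Saul, 2009; Daniely et al., 2016) and standard ridge regression estimates (see Bach, 2017).

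**Polynomial method.** Our graph polynomials are weighted tree homomorphism densities, whose connection to color refinement is well known (Dell et al., 2018). The lower bound uses the pattern matrix of Sherstov (2011) and a dimension count familiar from learning theory (Klivans and Sherstov, 2010; Kamath et al., 2020). The additional step is to obtain the exact constant $E_D$ in mean square, although the batch is drawn from a distribution that depends on the target weights.

## 3 Preliminaries

Section 3.1 fixes the notation, and Section 3.2 describes the networks.

### 3.1 Notations

A graph is a finite directed multigraph in which each node $v\in V$ receives messages from a nonempty multiset $\mathcal N_v$. Undirected graphs are a special case. The mean aggregation matrix is $P$. For an integer $\Delta$, let $\mathcal G_\Delta$ be the class of graphs with $|\mathcal N_v|=\Delta$ for all $v$. Let $\mathcal G_\infty$ be the class of all graphs.

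A batch $B=(b_1,\dots,b_m)$ is drawn i.i.d. from a distribution $\pi$ on $V$. For $h\in\mathbb R^V$, we write $h_B$ for its restriction to the batch, and

$$\|h\|_\pi^2=\sum_v\pi_vh_v^2,\qquad \|h_B\|_B^2=\frac1m\sum_i h_{b_i}^2.$$

The Euclidean norm is $|\cdot|$.

Features $x_v\in\mathbb R^d$ are *normalized* if $|x_v|\le1$ for all $v$ and

$$\sum_v\omega_vx_vx_v^\top=I/d\tag{1}$$

for some probability vector $\omega$. Every feature matrix of rank $d$ can be normalized by an invertible linear map (Kiefer and Wolfowitz, 1960). The input layer absorbs this map.

### 3.2 Message Passing Networks

An input layer $U\in\mathbb R^{d\times p}$ produces *labels* $z_v=U^\top x_v$. We call $U$ *admissible* if $z_v\in[-1,1]^p$ for all $v$. A *network* $f$ of depth $L\ge1$ then computes

$$h_v^{(0)}=z_v,\qquad h^{(l+1)}_v=F_l\big(h^{(l)}_v,\{\!\{h^{(l)}_u:u\in\mathcal N_v\}\!\}\big),$$

and outputs one coordinate of $h^{(L)}_v$. Vector embeddings are treated coordinate by coordinate. The maps $F_l$ are arbitrary continuous maps, and all widths, including $p$, are arbitrary.

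We fix $L$, a class $\mathcal G_\Delta$, and $M\ge1$, and require $|f|\le M$ on this class for all labels in $[-1,1]^p$. When $\Delta=\infty$, we also require $F_l$ to be unchanged if all multiplicities are multiplied by the same integer. Mean aggregation, max aggregation and softmax attention have this property.

An *architecture* $\mathcal F$ is any set of such networks. Given a graph, $f$ and $U$, we denote the resulting embedding by $h\in\mathbb R^V$.

Our main example consists of units

$$h^{(l+1)}_{v,j}=\sigma\Big(\beta_j+\sum_iw_{ji}h^{(l)}_{v,i}+\sum_iw'_{ji}(Ph^{(l)}_{\cdot,i})_v\Big),\qquad |\beta_j|\le\kappa,\quad\sum_i(|w_{ji}|+|w'_{ji}|)\le\kappa,\tag{2}$$

where $\kappa\ge1$ and the parameters vary by layer. A bias-free ReLU network with symmetric normalization has this form after each row is divided by the square root of the node's degree.

## 4 Polynomial Degree of Message Passing

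This section introduces the quantity that governs message invariance. We define it in Section 4.1 and illustrate it in Section 4.2.

### 4.1 Graph Polynomials

A *pattern* of order $k$ is a rooted tree of depth at most $L$ with marks $1,\dots,k$ on its vertices. Several marks may share a vertex, and each non-root vertex must have a mark in its subtree. There are finitely many patterns of each order.

We map a pattern into a graph at random. The root goes to $v$, and each child goes to an independent uniform neighbor of its parent's image. Let $v_1,\dots,v_k$ be the images of the marks.

**Definition 4.1 (Polynomial approximation error).** A *graph polynomial* of degree at most $D$ is a finite sum

$$q(v)=\sum_\tau\mathbb E\,C_\tau(z_{v_1},\dots,z_{v_k}),\tag{3}$$

where $\tau$ ranges over patterns of order $k\le D$ and $C_\tau$ is a $k$-linear form on $\mathbb R^p$. We set

$$E_D(f)=\inf_q\ \sup_{G\in\mathcal G_\Delta,\,z,\,v}|f(v)-q(v)|,\qquad E_D(\mathcal F)=\sup_{f\in\mathcal F}E_D(f),$$

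where $z$ ranges over labels in $[-1,1]^p$.

Gluing patterns at their roots multiplies polynomials, and adding a new root applies $P$. Hence polynomial layers with mean aggregation compute graph polynomials. Note that $E_D(f)\le M$, and that $E_D(f)$ does not involve $d$.

We also need *Boolean restrictions* of $f$. Take the complete $\Delta'$-ary tree $T$ of depth $L$, where $\Delta'=\Delta$ if $\Delta$ is finite and $\Delta'$ is arbitrary otherwise. The neighbors of a vertex are its children, and each leaf has $\Delta'$ self-loops. Let each label coordinate be the mean of $\nu$ separate bits. The output at the root is then a function $F:\{\pm1\}^s\to[-M,M]$, where $s=|T|p\nu$.

Let $e_D(F)$ be the uniform distance of $F$ from polynomials of degree at most $D$. Lemma B.1 shows that $E_D(f)=\sup_Fe_D(F)$. We define $E^{(2)}_D(f)$ as the same supremum with the $L^2$ distance under uniform bits. In particular, $E_D^{(2)}(f)=0$ if and only if $E_D(f)=0$.

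### 4.2 A Case Study

A linear GNN has $E_1=0$. Its embeddings lie in the span of the constants and the columns of $X,PX,\dots,P^LX$, where $X$ is the feature matrix. This is the linear case of Shi et al. (2025), and it involves $O(d)$ dimensions.

The network $h_v=(Pz)_v^2$ with scalar labels has $E_2=0$. As $U$ varies, its embeddings span all products of two columns of $PX$, which can fill $d(d+1)/2$ dimensions.

These examples suggest that degree $D$ costs about $d^D$ nodes. We next prove that this count is right for every architecture, and that random initialization finds the required subspace.

## 5 Topological Compensation from Random Initialization

We specify the method in Section 5.1 and give matching bounds in Sections 5.2 and 5.3. Section 5.4 treats the compensated subgraph. All proofs are in Appendices A and B.

### 5.1 Formulation

**Basic embeddings.** Set $\phi^{(0)}_v=x_v$. For $l=0,\dots,L$, let

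$$c^{(l)}_v=\big(\phi^{(l)}_v,\,(P\phi^{(l)})_v,\,1\big),\qquad \phi^{(l+1)}_v=\sqrt{\tfrac{2}{3N}}\,\mathrm{ReLU}\big(W^{(l)}c^{(l)}_v\big),\tag{4}$$

where $W^{(l)}$ has $N\ge m^2$ rows of independent standard Gaussians. Let $\bar H$ have rows $\phi_v^{(L+1)}$. This network is the same for all target architectures of depth $L$.

**Coefficient matrix.** We add a ridge term to the regression of Shi et al. (2025), and minimize $\|R\bar H_B-\bar H\|_F^2+(\log m)^2\|R\|_F^2$. The solution is

$$R=\bar H\bar H_B^\top\big(\bar H_B\bar H_B^\top+(\log m)^2I\big)^{-1}.\tag{5}$$

TOP needs only the rows of out-of-batch neighbors. We keep a row for every node and measure the error $\|h-Rh_B\|_\pi$.

### 5.2 A Sufficient Batch Size

As $N\to\infty$, the Gram matrix of (4) converges to a deterministic kernel $K(u,v)=\langle\varphi_u,\varphi_v\rangle$ with $|\varphi_v|\le1$. The following lemma explains why a fit at random weights transfers to trained weights.

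**Lemma 5.1.** For $D\ge0$ and $\theta\in(0,1)$ there is $C=C(L,\Delta,M,D,\theta)$ with the following property. On every graph in $\mathcal G_\Delta$ with normalized features, for every network $f$ and admissible $U$,

$$h_v=\langle a,\varphi_v\rangle+r_v,\qquad |a|^2\le Cd^D,\qquad\|r\|_\infty\le E_D(f)+\theta$$

for some $a$ and $r$.

**Theorem 5.2.** For $D\ge0$ and $\eta\in(0,1)$ there is $C=C(L,\Delta,M,D,\eta)$ with the following property. Take any graph in $\mathcal G_\Delta$ with normalized features, any $\pi$, and $m\ge Cd^D\log^2(2d)$. Let $R$ be given by (5).

(a) With probability at least $1-\eta$, simultaneously for all networks $f$ and all admissible $U$,
$$\|h-Rh_B\|_\pi\le2E_D(f)+\eta.$$

(b) For each fixed $f$ and admissible $U$, with probability at least $1-\eta$,
$$\|h-Rh_B\|_\pi\le E_D(f)+\eta.$$

Part (a) covers weights that are trained using $B$ and $R$. For $\Delta=\infty$, the batch size does not depend on the node degrees.

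### 5.3 A Necessary Batch Size

A *probe* is a rule, possibly random, that assigns a vector to each node as a function of its computation tree, unfolded to any depth and carrying its features. The rule may depend on $d$ and $f$, but not otherwise on the graph. Probes include message passing networks of any depth and width, concatenations of layers and initializations, and networks pre-trained on other data.

Let $\bar H$ be the matrix of the probe's vectors. We say that $R$ is *fitted on the probe* if $R=\bar H\bar H_B^\top Q$ for some matrix $Q$. This includes minimum-norm least squares and ridge regression with any parameter.

**Theorem 5.3.** For every network $f$, $D\ge0$ and $\eta\in(0,1)$, there is $c>0$ such that the following hold whenever $1\le m\le cd^{D+1}$. In each part, the graph is a directed graph in $\mathcal G_\Delta$ with normalized $d$-dimensional features, and $\pi$ is uniform.

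(a) For every probe, there are a graph and an admissible $U$ such that, with probability at least $1-\eta$, every $R$ fitted on the probe satisfies
$$\|h-Rh_B\|_\pi\ge E_D(f)-\eta.$$

(b) There is a graph on which, for every batch of size $m$ and every matrix $R$, some admissible $U$ gives
$$\|h-Rh_B\|_\infty\ge E_D(f)-\eta.$$

(c) There is a graph on which, for every batch of size $m$ and every matrix $R$, some admissible $U$ gives
$$\|h-Rh_B\|_\pi\ge E^{(2)}_D(f)-\eta.$$

Let $\mathrm{Err}_{\mathcal F}(d,m)$ be the supremum of the median of $\|h-Rh_B\|_\pi$, with $\pi$ uniform. The supremum is over graphs in $\mathcal G_\Delta$ with normalized $d$-dimensional features, $f\in\mathcal F$, and admissible $U$.

**Corollary 5.4.** For every architecture $\mathcal F$ and every non-integer $\alpha>0$, the method (4)–(5) satisfies

$$\lim_{d\to\infty}\mathrm{Err}_{\mathcal F}\big(d,\lceil d^\alpha\rceil\big)=E_{\lfloor\alpha\rfloor}(\mathcal F).$$

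For any other probes and any matrices fitted on them, the limit inferior is at least this value.

This follows from Theorems 5.2(b) and 5.3(a) with $D=\lfloor\alpha\rfloor$. Theorem 5.3(c) adds a characterization. A network admits linear compensations of size $d^\alpha$ with vanishing worst-case error if and only if $E_{\lfloor\alpha\rfloor}(f)=0$, and in that case TOP finds them.

### 5.4 The Output on the Compensated Subgraph

During training, the network runs on the batch alone, so errors pass from layer to layer. We replace $P$ by the $m\times m$ matrix $\hat A=P_{B,V}R$, and denote the resulting output by $\hat h$. Unlike the original implementation, this applies $R$ to in-batch neighbors as well.

**Theorem 5.5.** In the setting of Theorem 5.2, suppose that $\pi P=\pi$, and let $C$ also depend on $\kappa$. Consider networks (2) with a 1-Lipschitz activation in which every coordinate of every layer, viewed as a network, is bounded by $M$ and has $E_D\le\varepsilon$. With probability at least $1-\eta$, simultaneously for all such networks and all admissible $U$,

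$$\|\hat h-h_B\|_B\le2L\kappa^L\varepsilon+\eta.$$

The condition $\pi P=\pi$ holds on every undirected graph when nodes are sampled in proportion to their degrees. For a Lipschitz loss, the theorem makes the compensated and exact mini-batch objectives uniformly close over all these weights, without assuming message invariance.

## 6 Consequences for Common Architectures

This section evaluates $E_D$ for the usual aggregations. The estimates come from known tools, as detailed in Appendix C, and we do not claim them as new.

By *softmax attention* we mean replacing the mean in (2) by an average with weights proportional to $\exp(\sum_{i,j}a_{ij}h_{v,i}h_{u,j})$, where $\sum|a_{ij}|\le\kappa$. Different units may use different heads.

**Proposition 6.1.** Fix $L$ and $\kappa$, and allow arbitrary widths. The constants $c,C>0$ and $\gamma<1$ below depend only on $L$ and $\kappa$.

(i) For tanh, sigmoid or GELU, with mean aggregation or softmax attention, $E_D\le C\gamma^D$ on $\mathcal G_\infty$.

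(ii) For ReLU with mean aggregation and $D\ge2$, on $\mathcal G_\infty$,
$$c/D\le E_D\le C(\log D)^C/D,\qquad E^{(2)}_D\ge cD^{-3/2}.$$

(iii) For ReLU with coordinatewise max aggregation, $E_D\ge1/3$ on $\mathcal G_\Delta$ when $D\le c\Delta^{L/2}$. On $\mathcal G_\infty$, this holds for every $D$.

(iv) For finite $\Delta$, some ReLU network with $L$ sum aggregations and a pointwise readout in $[0,1]$ has $E_D\ge1/3$ when $D\le c\Delta^L$.

Combining this with Corollary 5.4 gives the following exponents.

| Architecture | Exponent of $d$ needed for error $\varepsilon<1/3$ |
|---|---|
| Linear | $1$ |
| tanh, sigmoid, GELU; mean or attention | $O(\log(1/\varepsilon))$ |
| ReLU; mean | $1/\varepsilon$, up to logarithms |
| ReLU; max | $\Omega(\Delta^{L/2})$ |
| ReLU; sum | $\Omega(\Delta^L)$ |

**Results for ReLU.** By Theorem 5.3(c), even a linear compensation tailored to the graph needs exponent $\Omega(\varepsilon^{-2/3})$.

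**Results for global attention.** Shi et al. (2025) leave graph transformers to future work. Fix a graph and weights. A layer that attends to all nodes is then a pointwise function of $h_v$, with frozen bounded keys and values. The proof of (i) applies to such layers, and Theorem 5.2(a) allows $f$ to depend on the graph. Hence the upper bound also holds for smooth, norm-bounded graph transformers built from these layers.

**Results for max and sum aggregation.** Here neighbor explosion reappears in the exponent of the batch size. This agrees qualitatively with the Reddit measurements of Shi et al. (2025). They report relative errors of 7–13% for PNA, which uses max aggregation, and below 1% for GCN.

## 7 Conclusion

We have determined the worst-case accuracy of topological compensation fitted at random initialization. For fixed depth, bounded embeddings and growing feature dimension $d$, a batch of slightly more than $d^D$ nodes achieves exactly the error of the best polynomial of degree $D$. One random ReLU network attains this for every architecture, and no graph-independent probe improves it. It remains open to find the exact mean-square law for compensations tailored to the graph, which lies between $E^{(2)}_D$ and $E_D$ for each fixed network.

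## Appendix A: Proofs for the Upper Bounds

We first bound the coefficients of graph polynomials and then represent them in the random network. Finally, we pass to finite width and a finite batch.

### A.1 Bounded Polynomials Have Bounded Coefficients

**Lemma A.1.** There is $C_0=C_0(L,\Delta,D)$, independent of $p$, with the following property. Suppose that a graph polynomial $q$ of degree at most $D$ satisfies $|q|\le1$ on $\mathcal G_\Delta$. Then $q$ has a representation (3) on $\mathcal G_\Delta$ with $|C_\tau(a_1,\dots,a_k)|\le C_0$ for all $a_i\in[-1,1]^p$.

*Proof.* Let $q_k$ collect the terms of order $k$. Since $q(tz)=\sum_kt^kq_k(z)$ is bounded for $t\in[-1,1]$, each $q_k$ is bounded by a constant depending on $D$. By polarization, the symmetric $k$-linear map $\tilde q_k(z^1,\dots,z^k)$ with diagonal $q_k$ is bounded by some $C(D)$ on labelings with values in the cube.

Let $\mu_\tau(G,v;v_1,\dots,v_k)$ be the law of the images of the marks. Permuting the marks of a pattern gives another pattern. Hence, for suitable forms $C_\tau$,

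$$\tilde q_k(z^1,\dots,z^k)(v)=\sum_\tau\sum_{v_1,\dots,v_k}\mu_\tau(G,v;v_1,\dots,v_k)\,C_\tau(z^1_{v_1},\dots,z^k_{v_k}).$$

Regard the $\mu_\tau$ as functions of $(G,v,v_1,\dots,v_k)$ with $G\in\mathcal G_\Delta$. Choose a maximal linearly independent subfamily and rewrite the sum using only its members. This choice does not involve $p$.

Now let $z^i$ equal $a_i$ at $v_i$ and zero elsewhere. We obtain

$$\Big\|\sum_\tau C_\tau(a_1,\dots,a_k)\,\mu_\tau\Big\|_\infty\le C(D).$$

All norms on the finite-dimensional span of the $\mu_\tau$ are equivalent, so the coefficients are bounded. ∎

### A.2 Proof of Lemma 5.1

The infinite-width embeddings are defined by $\varphi_v^{(0)}=x_v$, $c_v=(\varphi_v^{(l)},(P\varphi^{(l)})_v,1)$, and

$$\langle\varphi^{(l+1)}_u,\varphi^{(l+1)}_v\rangle=\tfrac23\,\mathbb E_g\big[\mathrm{ReLU}(\langle g,c_u\rangle)\,\mathrm{ReLU}(\langle g,c_v\rangle)\big],$$

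where $g$ is standard Gaussian. We set $\varphi=\varphi^{(L+1)}$. Since $|\varphi_v^{(l+1)}|^2=|c_v|^2/3$, induction gives $|\varphi_v^{(l)}|\le1$ and $1\le|c_v|^2\le3$.

**Step 1: One layer contains tensor powers.** Let $\alpha_j$ be the coefficients of ReLU in the orthonormal Hermite basis. They are nonzero for every even $j$. Put $t_v=1/|c_v|\in[3^{-1/2},1]$. By homogeneity and the Hermite expansion, we may take

$$\varphi_v^{(l+1)}=\bigoplus_{j\ge0}\sqrt{2/3}\;\alpha_j\,t_v^{\,j-1}c_v^{\otimes j}.$$

Fix $k\le D$ and $\delta\in(0,1)$. The last coordinate of $c_v$ is $1$. Contracting $j-k$ slots with the last basis vector therefore extracts $t_v^{j-1}c_v^{\otimes k}$, for every even $j\ge k$.

Let $j_0$ be the least such $j$. By the Weierstrass theorem, $t^{1-j_0}$ is a uniform limit of polynomials in $t^2$ on $[3^{-1/2},1]$. Thus a linear map of norm at most $C(D,\delta)$ sends

$$\varphi_v^{(l+1)}\mapsto\gamma_v\,c_v^{\otimes k},\qquad|\gamma_v-1|\le\delta.\tag{6}$$

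**Step 2: The last layer contains every pattern.** We claim that for each pattern $\tau$ of depth at most $l-1$ and order $k\le D$, there is a linear map $\Lambda^{(l)}_\tau$ of norm at most $C(L,D,\delta)$ with

$$\Lambda^{(l)}_\tau\varphi_v^{(l)}=\mathbb E\big[\Gamma_\tau\,x_{v_1}\otimes\dots\otimes x_{v_k}\big].\tag{7}$$

Here $\Gamma_\tau$ depends on the random image of $\tau$. It is a product of at most $n_l$ numbers in $[1-\delta,1+\delta]$, where $n_0=0$ and $n_{l+1}=1+Dn_l$.

At $l=0$, equation (7) holds for the single vertex with one mark. For the inductive step, let $\tau$ have depth at most $l$, with $i$ marks at its root and child subtrees $\tau_1,\dots,\tau_j$. Then $i+j\le D$, and $j=0$ if $l=0$.

Applying the map for the single marked vertex to the first block of $c_v$ gives a multiple of $x_v$. Applying $\Lambda^{(l)}_{\tau_b}$ to the second block gives the average of (7) for $\tau_b$ over the neighbors of $v$.

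Apply the tensor product of $i$ copies of the first map and these $j$ maps to (6), with $i+j$ slots. The child subtrees are mapped independently, so the product of expectations is the expectation of the product. After the slots are reordered, this is (7) at layer $l+1$.

**Step 3: Normalization controls the norm.** Choose $q$ with $|f-q|\le E_D(f)+\theta/2$ on $\mathcal G_\Delta$. Then $|q|\le2M+1$, so Lemma A.1 bounds its forms by $C_1=(2M+1)C_0$.

Define a tensor $\Theta_\tau$ by

$$\langle\Theta_\tau,\xi_1\otimes\dots\otimes\xi_k\rangle=C_\tau(U^\top\xi_1,\dots,U^\top\xi_k).$$

Using (1) in each slot, and then the admissibility of $U$, we get

$$|\Theta_\tau|^2=d^k\sum_{v_1,\dots,v_k}\omega_{v_1}\cdots\omega_{v_k}\,C_\tau(z_{v_1},\dots,z_{v_k})^2\le C_1^2d^k.$$

Set $a=\sum_\tau(\Lambda_\tau^{(L+1)})^*\Theta_\tau$. Then $|a|^2\le Cd^D$, and

$$\langle a,\varphi_v\rangle=\sum_\tau\mathbb E\big[\Gamma_\tau C_\tau(z_{v_1},\dots,z_{v_k})\big].$$

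Each term differs from the corresponding term of $q(v)$ by at most $C_1((1+\delta)^{n_{L+1}}-1)$. The number of terms depends only on $L$ and $D$. A sufficiently small $\delta$ makes the total at most $\theta/2$. ∎

### A.3 Finite Width

**Lemma A.2.** Let $K_N=\bar H\bar H^\top$. For all nodes $u,v$, we have $\mathbb E\,(K_N(u,v)-K(u,v))^2\le C(L)/N$.

*Proof.* Let $e_l$ be the largest $L^2$ error of an entry of the Gram matrix at layer $l$, so that $e_0=0$. Let $S_N$ and $S$ be the $2\times2$ Gram matrices of $(c_u,c_v)$ at finite and infinite width. Let $\delta$ be the largest absolute entry of $S_N-S$. Since $P$ is stochastic, each entry has $L^2$ norm at most $2e_l$, so $\|\delta\|_{L^2}\le6e_l$.

Given layer $l$, the next Gram entry has variance at most $\frac43(3+\delta)^2/N$. Its mean is $J(S_N)$, where

$$J(S)=\frac{\sqrt{\det S}+(\pi-\vartheta)S_{12}}{3\pi},\qquad\cos\vartheta=\frac{S_{12}}{\sqrt{S_{11}S_{22}}},$$

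and $\pi$ here is the usual constant. The derivatives are $\partial_{12}J=(\pi-\vartheta)/(3\pi)$ and $\partial_{11}J=\sqrt{\det S}/(6\pi S_{11})$, and symmetrically for $S_{22}$. Hence $J$ is Lipschitz on positive semidefinite matrices with diagonal entries in $[1,4]$.

The diagonal entries of $S_N$ are at least $1$, so this covers $\delta\le1$. If $\delta>1$, then $|J(S_N)-J(S)|\le(3+\delta)/3+1\le3\delta$. Therefore

$$e_{l+1}\le Ce_l+C(1+e_l)/\sqrt N,$$

and the claim follows by induction. ∎

### A.4 Proof of Theorem 5.2

Fix a small $\theta\in(0,1/2)$ and put $\lambda=(\log m)^2/m$. By taking the constant in the batch size large, we can make $m$ as large and $\lambda d^D$ as small as we wish, uniformly in $d$.

Work in the finite-dimensional span of the $\varphi_v$. Let $\Phi a=(\langle a,\varphi_v\rangle)_v$, with norm $\|\cdot\|_\pi$, and let $\Phi_B$ be its restriction to the batch, with norm $\|\cdot\|_B$. Put

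$$\Sigma=\Phi^*\Phi,\qquad A=\Phi_B^*\Phi_B+\lambda I,\qquad R_\infty=\Phi A^{-1}\Phi_B^*.$$

Thus $R_\infty$ is (5) with $K$ in place of $K_N$.

**Sampling.** We use the matrix Bernstein inequality with intrinsic dimension (Tropp, 2015, Theorem 7.3.1) in the following form. For $m$ i.i.d. vectors of norm at most one, with second moment $\Sigma$ and empirical second moment $\hat\Sigma$, and for $\lambda\le1$ with $\lambda m\theta^2\ge4$,

$$(1-\theta)(\Sigma+\lambda I)\preceq\hat\Sigma+\lambda I\preceq(1+\theta)(\Sigma+\lambda I)\tag{8}$$

holds except with probability $(16/\lambda)e^{-\lambda m\theta^2/5}$.

To obtain this form, conjugate by $(\Sigma+\lambda I)^{-1/2}$. The centered summands have norm at most $1/(\lambda m)$. Their total variance is dominated by $(\Sigma(\Sigma+\lambda I)^{-1}+ee^\top)/(\lambda m)$ for any unit vector $e$. This matrix has norm at most $2/(\lambda m)$ and intrinsic dimension at most $2/\lambda$.

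Since $\lambda m=(\log m)^2$, the failure probability is at most $\theta$ for large $m$. On (8), we have $\|\Phi A^{-1/2}\|\le(1-\theta)^{-1/2}\le1+\theta$. We always have $\|A^{-1/2}\Phi_B^*\|\le1$. Hence

$$\|R_\infty\|\le1+\theta,\qquad\|\Phi a-R_\infty\Phi_Ba\|_\pi=\lambda\|\Phi A^{-1}a\|_\pi\le2\sqrt\lambda\,|a|.\tag{9}$$

**Finite width.** Let $Z_V=(K_N-K)_{V,B}/m$ and $Z_B=(K_N-K)_{B,B}/m$. A direct calculation gives

$$R-R_\infty=(Z_V-R_\infty Z_B)\big((K_N)_{B,B}/m+\lambda I\big)^{-1}.\tag{10}$$

The batch is independent of the weights in (4). By Lemma A.2, the squared Hilbert–Schmidt norms of $Z_V$ and $Z_B$ have expectation at most $C/N\le C/m^2$. Markov's inequality then shows that, except on a further event of probability $\theta$,

$$\|R-R_\infty\|\le\frac{C}{\sqrt\theta\,(\log m)^2}\le\theta.$$

**Part (a).** The two events above involve neither $f$ nor $U$. Write $h=\Phi a+r$ as in Lemma 5.1, and make $\lambda d^D$ so small that $2\sqrt\lambda|a|\le\theta$. By (9),

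$$\|h-Rh_B\|_\pi\le\theta+(2+\theta)(E_D(f)+\theta)+\theta M.$$

Choosing $\theta$ small in terms of $\eta$ and $M$ proves (a).

**Part (b).** Now $r$ is fixed. Put $a'=(\Sigma+\lambda I)^{-1}\Phi^*r$ and

$$r'=r-\Phi a'=\lambda(\Phi\Phi^*+\lambda I)^{-1}r.$$

Then $\|r'\|_\pi\le\|r\|_\infty$ and $\Phi^*r'=\lambda a'$. Substituting $r=\Phi a'+r'$ gives

$$r-R_\infty r_B=r'-\Phi A^{-1}\big(\Phi_B^*r'_B-\Phi^*r'\big).$$

The vector in parentheses is a centered average of $m$ independent terms, with mean square at most $\|r\|_\infty^2/m$. On (8), we have $\|\Phi A^{-1}\|\le2/\sqrt\lambda$. Thus, except on a further event of probability $\theta$,

$$\|r-R_\infty r_B\|_\pi\le\|r\|_\infty\Big(1+\frac{2}{\sqrt\theta\,\log m}\Big).$$

Using this bound for the residual in the proof of (a) gives (b). ∎

### A.5 Proof of Theorem 5.5

Define $\Phi'$ and $\Phi'_B$ from the vectors $\varphi'_v=(P\varphi)_v$. Jensen's inequality and $\pi P=\pi$ give $\Phi'^*\Phi'\preceq\Sigma$. Applying (8) to both $\varphi$ and $\varphi'$ yields

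$$\Phi_B'^*\Phi'_B\preceq\frac{1+\theta}{1-\theta}\,A.$$

Hence $\hat A_\infty=\Phi'_BA^{-1}\Phi_B^*$ satisfies the analogue of (9):

$$\|\hat A_\infty\|\le1+2\theta,\qquad\|\Phi'_Ba-\hat A_\infty\Phi_Ba\|_B\le2\sqrt\lambda\,|a|.$$

Equation (10) holds for $\hat A-\hat A_\infty$, with $Z_V$ replaced by $(P(K_N-K))_{B,B}/m$. The entries obey the same second-moment bound. Therefore $\|\hat A-\hat A_\infty\|\le\theta$, with total failure probability at most $3\theta$.

Apply Lemma 5.1 to any hidden coordinate $h'$. Since $\|Pr\|_\infty\le\|r\|_\infty$, we obtain

$$\|(Ph')_B-\hat Ah'_B\|_B\le2\varepsilon+O(M\theta),$$

where we may assume $\varepsilon\le M$. Let $e_l$ be the largest $\|\cdot\|_B$ error of a coordinate at layer $l$. Then $e_0=0$, and (2) gives

$$e_{l+1}\le\kappa\big((1+3\theta)e_l+2\varepsilon+O(M\theta)\big).$$

For sufficiently small $\theta$, this implies $e_L\le2L\kappa^L\varepsilon+\eta$. ∎

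## Appendix B: Proofs for the Lower Bounds

We first reduce to Boolean functions. We then build a graph in which the input layer controls all the bits.

### B.1 Reduction to Boolean Functions

**Lemma B.1.** We have $E_D(f)=\sup_Fe_D(F)$, where $F$ ranges over the Boolean restrictions of $f$.

*Proof.* A graph polynomial restricts to a polynomial of no greater degree in the bits. Hence $e_D(F)\le E_D(f)$.

Conversely, let $e=\sup_Fe_D(F)$, and take a best approximation to one restriction. Average it over permutations of each group of $\nu$ bits. The result is a polynomial of degree at most $D$ in the labels (Minsky and Papert, 1969). Then average over the automorphisms of $T$. Neither step increases the error, because $F$ is invariant.

The result is a graph polynomial, by induction on the depth. Indeed, the average of a monomial is a monomial in the root label times a multiple of

$$\sum_{u_1,\dots,u_j\ \text{distinct children}}q_1(u_1)\cdots q_j(u_j),$$

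where the $q_i$ are graph polynomials of smaller depth. By inclusion–exclusion, this sum is a linear combination of products of terms $P(\prod_{i\in I}q_i)$, with the same total degree.

Let $\mathcal A_j$ be the set of triples $(G,z,v)$ whose label coordinates are means of $j!$ bits. If $\Delta=\infty$, we also require all degrees to divide $j!$. After repeating neighbors if necessary, each such triple unfolds to the same tree $T$. This changes neither $f$ nor any graph polynomial. So some graph polynomial approximates $f$ within $e$ on $\mathcal A_j$.

The sets $\mathcal A_j$ increase. For fixed $p$, the graph polynomials of degree at most $D$ form a finite-dimensional space, so the subspace vanishing on $\mathcal A_j$ eventually stabilizes. Modulo this subspace, the sets of $e$-approximations on $\mathcal A_j$ are eventually nonempty, compact and decreasing. A common element works on $\bigcup_j\mathcal A_j$, and by continuity it works for all labels. ∎

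### B.2 The Hard Graph

Fix a restriction $F$ on $s$ bits. Assume $d\ge s$, which holds if $c$ is small, and put $n=\lfloor d/s\rfloor\ge d/(2s)$. Index the first $sn$ feature coordinates by $(i,j)\in[s]\times[n]$.

A *type* is a tuple

$$\xi=(j_i,\epsilon_i)_{i\le s}\in\Omega=([n]\times\{\pm1\})^s.$$

For each type, take a copy of $T$. Give its vertex $u$ the feature

$$x_u=(p\nu)^{-1/2}\sum_{i\ \text{a bit of }u}\epsilon_i\,e_{(i,j_i)}.$$

Add $d-sn$ nodes with $\Delta'$ self-loops, whose features are the remaining basis vectors.

All features have norm one. For a uniform type and a uniform vertex of $T$, the second moment is $1/(sn)$ times the identity on the first $sn$ coordinates. Giving these vertices total weight $sn/d$, and each added node weight $1/d$, verifies (1).

We may add further copies of any root, with the same feature and the same children. The graph remains in $\mathcal G_\Delta$, its features remain normalized, and no computation tree changes.

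For $w\in\{\pm1\}^{s\times n}$, define $U_w$ as follows. Row $(i,j)$ has the entry $\sqrt{p/\nu}\,w_{ij}$ in the label coordinate to which bit $i$ belongs, and all other entries are zero. The labels in the tree of type $\xi$ are then the means of the bits

$$y_i(\xi,w)=\epsilon_iw_{i,j_i}.$$

Hence $U_w$ is admissible, and a root of type $\xi$ has embedding $F_w(\xi)=F(y(\xi,w))$. For any function $\psi$ of the bits, we likewise write $\psi_w(\xi)=\psi(y(\xi,w))$. Inner products on $\Omega$ use the uniform measure, under which $y(\xi,w)$ is uniform for every $w$.

The next lemma is the pattern matrix computation of Sherstov (2011).

**Lemma B.2.** Suppose that the Fourier coefficients of $\psi$ satisfy $|\hat\psi(I)|\le1$ for all $I$ and $\hat\psi(I)=0$ for $|I|\le D$. Let $\Pi$ be the orthogonal projection onto a fixed subspace $\mathcal S\subset L^2(\Omega)$. Then, for uniform $w$,

$$\mathbb E_w\|\Pi\psi_w\|_2^2\le n^{-(D+1)}\dim\mathcal S.$$

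*Proof.* For $I\subset[s]$ and $\mathbf j\in[n]^I$, set

$$\chi_{I,\mathbf j}(\xi)=n^{|I|/2}\prod_{i\in I}\epsilon_i\mathbf 1\{j_i=\mathbf j_i\}.$$

These functions are orthonormal, and

$$\psi_w=\sum_{I,\mathbf j}\hat\psi(I)\,n^{-|I|/2}\Big(\prod_{i\in I}w_{i,\mathbf j_i}\Big)\chi_{I,\mathbf j}.$$

The products of entries of $w$ are also orthonormal. Thus, for every $g$,

$$\mathbb E_w\langle g,\psi_w\rangle^2=\sum_{I,\mathbf j}\hat\psi(I)^2n^{-|I|}\langle g,\chi_{I,\mathbf j}\rangle^2\le n^{-(D+1)}\|g\|_2^2.$$

Sum this over an orthonormal basis of $\mathcal S$. ∎

### B.3 Proof of Theorem 5.3

For (a) and (b), we may assume $E_D(f)>\eta$. By Lemma B.1, choose $F$ with $e_D(F)\ge E_D(f)-\eta/2$. Linear programming duality gives a function $\psi$ with

$$\mathbb E|\psi|=1,\qquad\hat\psi(I)=0\ \text{ for }|I|\le D,\qquad\mathbb E[\psi F]=e_D(F).$$

We can take $\psi$ rational, since the optimum is attained at a vertex of a rational polytope. Fix a small rational $\theta>0$.

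**Part (a).** Put $\varrho=(1-\theta)|\psi|+\theta$. Then $\varrho_w$ is a probability density on $\Omega$ with values in $[\theta,2^s]$.

Form a graph $G_w$ with $t\varrho_w(\xi)$ roots of each type $\xi$. Choose the integer $t$ so that these counts are integers and the non-roots make up at most a fraction $\theta/m$ of the nodes. With probability at least $1-\theta$, the batch contains only roots. Conditionally on this event, their types are i.i.d. with density $\varrho_w$.

This distribution depends on $w$, so Lemma B.2 does not apply directly. To remove the dependence, draw $w$ uniformly. Generate the batch types by rejection sampling from uniform types $\xi_1,\xi_2,\dots$, independent of $w$ and of the probe, accepting $\xi$ with probability $2^{-s}\varrho_w(\xi)$. The expected number of trials is $2^sm$. With probability at least $1-\theta$, all batch types therefore occur among the first $m'=\lceil2^sm/\theta\rceil$ trials.

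The probe's vector at a root depends only on its type. Call it $\bar h(\xi)$, and define

$$\mathcal S=\mathrm{span}\big\{\langle\bar h(\cdot),\bar h(\xi_i)\rangle:\ i\le m'\big\}.$$

This space is independent of $w$. For small $c$, we have $m'n^{-(D+1)}\le\theta^5$. Lemma B.2 and Markov's inequality give $\|\Pi\psi_w\|_2\le\theta^2$, except with probability $\theta$. By averaging, there is a fixed $w$ for which all three events hold with probability at least $1-3\theta$. We use $G_w$ and $U_w$.

On these events, take any $R$ fitted on the probe. The restriction of $Rh_B$ to the roots is a function $g\in\mathcal S$. Put $e=\|F_w-g\|_{L^2(\varrho_w)}$, so that

$$\|h-Rh_B\|_\pi\ge\sqrt{1-\theta}\;e.$$

If $e>M$, then $e>E_D(f)$. Otherwise $\|g\|_{L^2(\varrho_w)}\le2M$, and $\varrho_w\ge\theta$ gives $\|g\|_2\le2M/\sqrt\theta$. Since $|\psi_w|\le\varrho_w/(1-\theta)$,

$$e_D(F)=\langle\psi_w,F_w-g\rangle+\langle\Pi\psi_w,g\rangle\le\frac{e}{1-\theta}+2M\theta^{3/2}.$$

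In either case, a sufficiently small $\theta$ proves (a).

**Part (b).** Use $t$ roots of every type, with $t$ so large that the non-roots make up at most a fraction $\theta$ of the nodes. This graph does not depend on $w$.

Given $B$ and $R$, average the rows of $R$ over roots of the same type. This increases neither the maximum nor the mean-square error on the roots. The averaged columns span a space $\mathcal S$ of dimension at most $m$. For small $c$, Lemma B.2 gives a $w$ with $\|\Pi\psi_w\|_2\le\theta$.

Let $g\in\mathcal S$ be the averaged prediction for $U_w$, and put $e=\|F_w-g\|_\infty$. Either $e>M$, or $\|g\|_2\le2M$ and $e_D(F)\le e+2M\theta$. This proves (b).

**Part (c).** We may assume $E_D^{(2)}(f)>\eta$. Choose $F$ whose Fourier part $F^{>D}$ above degree $D$ satisfies $\|F^{>D}\|_2\ge E_D^{(2)}(f)-\eta/2$. Repeat the proof of (b) with $\psi=F^{>D}/\|F^{>D}\|_2$ and $e=\|F_w-g\|_2$. By Cauchy–Schwarz, either $e>M$ or $\|F^{>D}\|_2\le e+2M\theta$. The error over all nodes is at least $\sqrt{1-\theta}\,e$, which proves (c). ∎

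## Appendix C: Proof of Proposition 6.1

All activations in (i)–(iii) are bounded by a constant depending on $L$ and $\kappa$. By Lemma B.1, it suffices to consider Boolean restrictions.

**Part (i).** Perturb the inputs of a layer by complex numbers of modulus at most $\delta$, for small $\delta$. Every linear combination and every logit moves by $O(\delta)$. Each exponential is multiplied by $1+O(\delta)$, so the softmax denominators do not vanish, and each attention weight is multiplied by $1+O(\delta)$. The activations are holomorphic and Lipschitz near any bounded real interval. Hence the outputs move by $O(\delta)$, with constants independent of widths and degrees. The same argument applies to attention with frozen keys and values.

By induction, the network is holomorphic and bounded by $C$ for labels within some $\ell_\infty$ distance $\delta_0>0$ of the real cube. Let $\chi$ map the unit disc conformally onto the $\delta_0$-neighborhood of $[-1,1]$, with $\chi(0)=0$. Scale all labels by $\chi(\zeta)$ and expand the output as $\sum_ja_j(y)\zeta^j$.

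Cauchy's estimate gives $|a_j|\le C$. Since $\chi(0)=0$, each $a_j$ is a polynomial of degree at most $j$ in the bits. Evaluate at $\zeta=\chi^{-1}(1)$ and truncate at $j=D$. The error is at most $C\gamma^{D+1}/(1-\gamma)$, where $\gamma=|\chi^{-1}(1)|<1$.

**Part (ii).** We use Theorem 1.6 of Sun et al. (2026). It concerns nested expectations

$$\gamma_l(\omega_{<l})=\mathbb E\big[g_l(\omega_{\le l},\gamma_{l+1}(\omega_{\le l}))\mid\omega_{<l}\big]$$

with fixed horizon $H$ and $g_l$ Lipschitz in the last argument; here the $g_l$ are also bounded on the relevant range. Their quantum algorithm estimates $\gamma_0$ with root-mean-square error $\varepsilon$, using at most $O(\varepsilon^{-1}\log^{3H+1}(1/\varepsilon))$ simulation steps. The constant depends on the horizon and on these bounds.

The linear combination in (2) is $\kappa$ times the expectation of a signed coordinate of the previous layer, taken at $v$ or at a uniform neighbor. Any unused probability is assigned to zero. Let each step of the process choose the sign, the coordinate and the vertex, and let the last step read one uniform bit of a label. Then $F$ is a nested expectation of horizon at most $L+1$, and each step makes $O(1)$ queries to the bits.

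The expected clipped output is within $\varepsilon$ of $F$. By Beals et al. (2001), it is a polynomial whose degree is at most twice the number of queries. This gives the upper bound.

For the lower bounds, take the network $\mathrm{ReLU}(z_v)$. Approximating $|t|$ on $[-1,1]$ in degree $D$ incurs error at least $c/D$ (Bernstein, 1914), so $E_D\ge c/D$.

Next, let $\nu$ be the least even integer above $D$. The discrete derivative of $|y_1+\dots+y_\nu|$ in $y_\nu$ is the majority of the other bits. The top Fourier coefficient of that majority has absolute value

$$2^{2-\nu}\binom{\nu-2}{\nu/2-1}\ge c/\sqrt\nu$$

(O'Donnell, 2014, Section 5.3). So the ReLU of the mean of the bits has a coefficient of degree $\nu$ with absolute value at least $c\nu^{-3/2}$.

**Part (iii).** With $\nu=1$, the recursion $h_v^{(l+1)}=\mathrm{ReLU}(\max_uh_u^{(l)})$ computes the OR of the $\Delta^L$ leaf bits. Approximating the OR of $k$ bits within $1/3$ requires degree $\Omega(\sqrt k)$ (Nisan and Szegedy, 1994). On $\mathcal G_\infty$, let $\Delta'\to\infty$.

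**Part (iv).** By carrying positive and negative parts, $L$ sum aggregations compute the sum $S$ of the leaf bits. The readout $\mathrm{ReLU}(S)-\mathrm{ReLU}(S-1)$ is their majority. Approximating the majority of $k$ bits within $1/3$ requires degree $\Omega(k)$ (Paturi, 1992). ∎

## Appendix D: Limitations

The theorems identify the exponent of $d$ for fixed depth and accuracy. The constants are not optimized and do not certify the batch sizes used in practice. The width $N\ge m^2$ is sufficient but may be wasteful, and pre-processing still visits the whole graph.

The upper bounds hold for directed and undirected graphs, with i.i.d. batches and a ridge term. The lower bounds use directed graphs and concern reconstruction over all nodes, so particular graphs may allow much smaller batches. They do not restrict nonlinear transformations or compensations refreshed during training.

Theorem 5.5 controls outputs and losses for mean aggregation. It does not give a convergence rate for an optimizer.
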